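\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Large deviations of $N$-class retrial systems with constant retrial rates and light-tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the logarithmic asymptotics of the joint stationary distribution of a stable single-server retrial system with any number $N$ of orbits. The inputs are Poisson, the retrial rates are constant, and the class-dependent service times have moment generating functions with open domains. The rate function is convex and is given by a finite formula. It is attained by a path of at most $N$ linear stages, along which the set of saturated orbits grows while the other orbits stay stable. With a common exponential or hyperexponential service time, one stage suffices for the overflow of a given orbit. With class-dependent service times, all $N$ stages can be needed.
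\end{abstract}

\noindent\textbf{Key words:} retrial queues, constant retrial rate, large deviations, partial stability, random walks in an orthant

\section{Introduction}

This paper concerns a single server without waiting room that is shared by $N$ classes of customers. Each class has its own Poisson input, service time distribution and orbit. A blocked customer joins the orbit of its class, and a non-empty orbit retries at a constant exponential rate, whatever its size. For background on retrial queues we refer to \cite{AG}.

Avrachenkov, Morozov and Nekrasova \cite{AMN} proved the stability criterion for two classes. They also described \emph{partial stability}, in which one orbit grows and the other settles down as if the first were never empty. We take up the quantitative question behind the criterion: how likely are the orbits of a stable system to be large, and how do they become large? We answer it on the logarithmic scale for every $N$, under the light-tail assumption (L) of Section~\ref{sec:desc}. The answer is built from partially stable regimes.

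The results are organized as follows. Section~\ref{sec:desc} describes the system. Section~\ref{sec:main} states the main result, Theorem~\ref{th:main}: the stationary probability of a state $x$ is $\exp\{-V(x)+o(|x|)\}$, where $V$ is convex and is the minimum of finitely many explicit convex programs. This gives the decay rate of each orbit and, up to its boundary, the convergence domain of the joint generating function. The central step is Theorem~\ref{th:cascade}, which shows that some cheapest path to $x$ is a \emph{cascade}: it has at most $N$ linear stages, the utilization of the server never falls, and a saturated orbit is never released. In Section~\ref{sec:part} we realize each stage as a partially stable regime of an exponentially twisted system and finish the proof. We also reduce the decay rate of an orbit to a single convex program when all classes share a suitable service distribution. Section~\ref{sec:ex} shows that the bound $N$ on the number of stages is sharp, even for the overflow of one orbit.

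The closest earlier works are the following; a fuller comparison is in Section~\ref{sec:compare}. For two orbits, the stationary distribution was found through boundary value problems in \cite{ANY} (exponential service) and \cite{Dim} (general service). Exact tail asymptotics for the exponential case were derived in \cite{SLZ}. Two orbits also fall under the general theory of random walks in the quadrant \cite{BM,KM}. No comparable theory exists in higher dimensions \cite{Miy}, and for a reflected Brownian motion in three dimensions a cheapest path can already be a spiral \cite{LH}. To our knowledge, the decay rates of the present system were not known for any $N\ge3$.

\section{System description}
\label{sec:desc}

Class $k\in\{1,\dots,N\}$ has arrival rate $\lambda_k>0$ and retrial rate $\alpha_k>0$. Its service times $S^{(k)}$ are positive, with distribution $F_k$, mean $1/\mu_k$ and moment generating function $\phi_k(s)=\E e^{sS^{(k)}}$. Arrivals, retrial clocks and service times are independent. A retrial succeeds if it finds the server free.

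Customers who find the server free on arrival never visit an orbit. We collect them into a class $0$, which seizes the free server at rate $\alpha_0$ and has service distribution $F_0$, where
\begin{equation}\label{orig}
\alpha_0=\sum_{k=1}^N\lambda_k,\qquad F_0=\frac1{\alpha_0}\sum_{k=1}^N\lambda_kF_k .
\end{equation}
The proofs do not use \eqref{orig}. We therefore allow any $\alpha_0>0$ and any distribution $F_0$ on $(0,\infty)$, and read $\lambda_k$ as the rate at which orbit $k$ is fed while the server is busy. This covers balking. It also covers systems in which some orbits retry forever, since these can be merged into class $0$. An example is the limiting system of a partially stable regime in \cite[Section 4.1]{AMN}.

Sums over $k$ run over $1,\dots,N$ unless stated otherwise. Throughout the paper we assume:
\begin{itemize}
\item[(L)] $\phi_0$ is finite exactly on an open interval $(-\infty,s^*)$ with $0<s^*\le\infty$, and $\phi_1,\dots,\phi_N$ are finite there.
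\item[(S)] $\displaystyle \rho:=\sum_k\frac{\lambda_k}{\mu_k}<1$, and $\lambda_k\nu_0<\alpha_k$ for all $k\ge1$, where $\displaystyle\nu_0:=\frac{\alpha_0}{\mu_0(1-\rho)}$.
\end{itemize}
Under \eqref{orig}, condition (L) holds whenever each $\phi_k$ has an open domain, as for bounded, gamma and phase-type service times. Condition (S) then reads $\rho<\min_k\alpha_k/(\lambda_k+\alpha_k)$, which is necessary for stability \cite{AMNS}.

\subsection{The orbits in idle time}

Let $A(t)$ be a vector of independent Poisson processes with rates $\lambda_1,\dots,\lambda_N$. Let $e_k$ be the unit vectors, put $e_0=0$, and write $\supp x=\{k:x_k\ne0\}$. Inequalities between vectors are componentwise, and $|\cdot|$ is the Euclidean norm.

Delete the service periods from the time axis. The vector of orbit sizes becomes an irreducible Markov chain $X$ on $\Z_+^N$ with generator
\[
\mathcal Lf(x)=\sum_{k\in\{0\}\cup\supp x}\alpha_k\,\E\big[f(x-e_k+A(S^{(k)}))-f(x)\big].
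\]
Its jump chain, with jumps of size zero counted, is the chain embedded at departures in \cite{AMN}. Suppose that $X$ has a stationary distribution $\pi$. The stationary distribution $\pi^d$ at departures, and the long-run distribution $\pi^c$ of the orbits in real time, are then
\begin{align}
\pi^d(x)&\propto\pi(x)\sum_{k\in\{0\}\cup\supp x}\alpha_k,\label{pid}\\
\pi^c(x)&\propto\pi(x)+\sum_y\pi(y)\!\!\sum_{k\in\{0\}\cup\supp y}\!\!\alpha_k\int_0^\infty\!(1-F_k(t))\,\P(y-e_k+A(t)=x)\,dt.\label{pic}
\end{align}
The total jump rate of $X$ is bounded, and every unit step inside $\Z_+^N$ has a rate bounded away from zero. The balance equations therefore give a constant $c$ with
\begin{equation}\label{lip}
|\log\pi(x)-\log\pi(y)|\le c\,|x-y|.
\end{equation}

\section{Decay of the stationary distribution}
\label{sec:main}

\subsection{The rate function}

For $p\in\R^N$ put $s(p)=\sum_k\lambda_k(e^{p_k}-1)$ and
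\[
h_0(p)=\alpha_0\big(\phi_0(s(p))-1\big),\qquad h_k(p)=\alpha_k\big(e^{-p_k}\phi_k(s(p))-1\big).
\]
Then
\begin{equation}\label{gen}
\mathcal Le^{p\cdot x}=\Big(h_0(p)+\sum_{k\in\supp x}h_k(p)\Big)e^{p\cdot x}.
\end{equation}
For $J\subseteq\{1,\dots,N\}$ define
\[
H_J=h_0+\sum_{k\in J}h_k+\sum_{k\notin J}h_k^+,\qquad \Gamma_J=\{p:H_J(p)\le0\},\qquad C_J(v)=\max_{p\in\Gamma_J}p\cdot v,
\]
where $h^\pm=\max(\pm h,0)$. We write $H$ and $\Gamma$ when $J=\{1,\dots,N\}$.

The functions $h_k$ are convex. The function $h_0$ is strictly convex on the open set $\{s(p)<s^*\}$, because $A(S^{(0)})$ charges every point of $\Z_+^N$, and it is infinite outside that set. On $\Gamma$ every $h_k$ is bounded above. By (L), $s(p)$ therefore stays below some number smaller than $s^*$, and it follows that each $p_k$ is bounded on both sides. Thus the sets $\Gamma_J$ are compact and convex, contain $0$, and increase with $J$. The functions $C_J$ are non-negative and sublinear, and also increase with $J$.

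For a permutation $\sigma$ of $\{1,\dots,N\}$ let $\sigma[i]=\{\sigma(1),\dots,\sigma(i)\}$. Let $P_\sigma$ be the set of last terms $p^N$ of the sequences $p^1,\dots,p^N$ such that
\begin{equation}\label{chain}
p^i\in\Gamma_{\sigma[i]}\quad(i\le N),\qquad p^{i+1}_k\le p^i_k\quad(k\in\sigma[i],\ i<N).
\end{equation}
This set is compact and convex and contains $0$. Define
\begin{equation}\label{V}
V(x)=\min_\sigma\ \max_{p\in P_\sigma}\ p\cdot x,\qquad x\in\R_+^N .
\end{equation}

\begin{theorem}\label{th:main}
Assume (L) and (S). Then $X$ is positive recurrent, $V$ is convex and positive away from the origin, and
\[
\log\pi(x)=-V(x)+o(|x|),\qquad |x|\to\infty .
\]
The series $\sum_x\pi(x)e^{p\cdot x}$ converges in the interior of $D=\bigcap_\sigma(P_\sigma-\R_+^N)$ and diverges outside $D$. The decay rate of orbit $k$ is
\begin{equation}\label{zeta}
\zeta_k:=-\lim_{r\to\infty}\frac1r\log\pi\{x:x_k\ge r\}=\min_\sigma\ \max\{p_k:\ p\in P_\sigma,\ p\ge0\}.
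\end{equation}
The same statements hold with $\pi^d$ or $\pi^c$ in place of $\pi$.
\end{theorem}

The rest of this section studies $V$ and proves the upper bound on $\pi$. The proof is completed in Section~\ref{sec:part}.

\subsection{Routes and their stages}

A \emph{route} to $x\ne0$ consists of points $0=x^0,x^1,\dots,x^n=x$ of $\R_+^N$ and non-empty \emph{labels} $J_1,\dots,J_n\subseteq\{1,\dots,N\}$ such that $x^{i-1}$ and $x^i$ vanish outside $J_i$. Its $i$-th \emph{stage} has displacement $v^i=x^i-x^{i-1}$. The \emph{cost} of the route is $\sum_iC_{J_i}(v^i)$.

\begin{lemma}\label{lem:stage}
Let $J\ne\emptyset$ and $v\ne0$.

(a) The maximum in $C_J(v)$ is attained at a unique point $p$, and $\nabla C_J(v)=p$. If $v\ge0$, then $C_J(v)>0$.

(b) Let $\supp v\subseteq J$ and $s=s(p)$. Then $H(p)=0$ and $v=T(a-d)$, where the numbers $T,\nu>0$ and the positive vectors $a,d$ satisfy
\begin{equation}\label{nu}
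a_k=\lambda_k\nu e^{p_k},\qquad \nu=\alpha_0\phi_0'(s)+\sum_kd_k\frac{\phi_k'(s)}{\phi_k(s)} .
\end{equation}
With $u_k=\lambda_k\nu\phi_k(s)$, each orbit $k$ is of one of two kinds:
\begin{itemize}
\item \emph{saturated}: $d_k=\alpha_k+h_k(p)$, and hence $a_kd_k=\alpha_ku_k$;
\item \emph{slack}: $k\notin J$, $h_k(p)=0$ and $a_k=d_k=u_k<\alpha_k$.
\end{itemize}
Moreover,
\begin{equation}\label{off}
h_k(p)\ge0,\qquad a_k=d_k=\min\big(u_k,\sqrt{\alpha_ku_k}\big)\qquad\text{for }k\notin J .
\end{equation}
\end{lemma}

\begin{proof}
The subgradients of $H_J$ at $p$ are the vectors $\nabla h_0+\sum_k\theta_k\nabla h_k$ with $\theta_k\in[0,1]$, where $\theta_k=1$ if $k\in J$ or $h_k>0$, and $\theta_k=0$ if $k\notin J$ and $h_k<0$. By differentiation, such a vector equals $a-d$, with $d_k=\theta_k(\alpha_k+h_k(p))$ and $a,\nu$ given by \eqref{nu}.

No subgradient at $p=0$ is non-negative. Indeed, $d\le a$ gives $\nu\le\alpha_0/\mu_0+\rho\nu$, so $\nu\le\nu_0$. For $k\in J$ we then get $\alpha_k=d_k\le\lambda_k\nu_0$, contrary to (S). In particular, $\min H_J<H_J(0)=0$.

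A point with $H_J<0$ is interior to $\Gamma_J$ and cannot maximize $p\cdot v$. By strict convexity the maximizer is therefore unique, and $H_J(p)=0$. Theorem~A in the Appendix gives $\nabla C_J(v)=p$, and $v=T(a-d)$ for some subgradient and some $T>0$. If $v\ge0$, then $p\ne0$ by the previous paragraph, so $C_J(v)>0$.

In (b), let $k\notin J$. Then $d_k=a_k>0$, so $\theta_k>0$ and $h_k(p)\ge0$. Hence $H(p)=H_J(p)=0$. If $\theta_k<1$, then $h_k(p)=0$ and $k$ is slack. If $\theta_k=1$, then $a_k=d_k=\sqrt{\alpha_ku_k}\ge\alpha_k$. Both cases give \eqref{off}.
\end{proof}

We call $p$ the \emph{twist} of the stage, $T$ its duration and $\nu$ its \emph{load}. Section~\ref{sec:part} shows that, per unit of idle time, $\nu$ is the busy time of the server, while $a_k$ and $d_k$ are the numbers of customers entering and leaving orbit $k$. The utilization of the server is thus $\nu/(1+\nu)$.

We also use a stage $0$, which rests at the origin. It has $J_0=\emptyset$, $p=0$, $s=0$, load $\nu_0$ and $a_k=d_k=u_k=\lambda_k\nu_0$. It satisfies \eqref{nu} and \eqref{off}, and all its orbits are slack.

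We shall modify stages by changing $a$ while keeping $\nu$ and $d$ fixed. To price such changes, put $\ell(y,w)=y\log(y/w)-y+w$. This function is non-negative, and strictly increasing in $w$ for $w\ge y$. For positive $\nu,a,d$ define
\begin{align*}
G(\nu,d)&=\sup_{s<s^*}\Big\{s\nu-\alpha_0(\phi_0(s)-1)-\sum_kd_k\log\phi_k(s)\Big\},\\
L(\nu,a,d)&=G(\nu,d)+\sum_k\big[\ell(a_k,\lambda_k\nu)+\ell(d_k,\alpha_k)\big],\\
L_J(\nu,a,d)&=L(\nu,a,d)-\sum_{k\notin J}\ell(d_k\wedge\alpha_k,\alpha_k).
\end{align*}
Note that $L_J\ge0$, and that
\begin{equation}\label{g}
\ell(y,\lambda_k\nu)=\ell(y,\alpha_k)+y\,g_k(\nu)+\lambda_k\nu-\alpha_k,\qquad g_k(\nu):=\log\frac{\alpha_k}{\lambda_k\nu}.
\end{equation}

\begin{lemma}\label{lem:dual}
For positive $\nu,a,d$ and any $q$ with $s(q)<s^*$,
\begin{equation}\label{gap}
L(\nu,a,d)\ge q\cdot(a-d)-H(q)+\sum_k\big[\ell(a_k,\lambda_k\nu e^{q_k})+\ell(d_k,\alpha_k+h_k(q))\big].
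\end{equation}
Moreover, $C_J(a-d)\le L_J(\nu,a,d)$, with equality for the data of a stage, including stage $0$. Adding a saturated orbit to the label of a stage changes neither its cost nor its twist.
\end{lemma}

\begin{proof}
Use the identity $\ell(y,w)=\ell(y,we^b)+yb-w(e^b-1)$. Take $b=q_k$ in $\ell(a_k,\lambda_k\nu)$ and $b=\log\phi_k(s(q))-q_k$ in $\ell(d_k,\alpha_k)$, and take $s=s(q)$ in $G$. The sum is \eqref{gap}.

If $d_k<\alpha_k$, then
\[
\ell(d_k,\alpha_k+h_k)-\ell(d_k,\alpha_k)=h_k-d_k\log(1+h_k/\alpha_k)\ge h_k(1-d_k/\alpha_k)\ge-h_k^- .
\]
Since $H_J=H+\sum_{k\notin J}h_k^-$, it follows that $L_J\ge q\cdot(a-d)-H_J(q)$. Hence $L_J\ge C_J(a-d)$.

For the data of a stage, \eqref{nu} says that the concave function in $G$ is largest at $s(p)$. So \eqref{gap} is an equality at $q=p$. Its last sum reduces to $\sum_{k\text{ slack}}\ell(d_k,\alpha_k)=L-L_J$, which gives $L_J=p\cdot(a-d)$. Finally, a saturated $k\notin J$ has $d_k\ge\alpha_k$, so $L_{J\cup\{k\}}=L_J$, while $p\in\Gamma_J\subseteq\Gamma_{J\cup\{k\}}$.
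\end{proof}

\subsection{Cheapest routes}

The data of stage $i$ carry the index $i$.

\begin{theorem}\label{th:cascade}
Assume (L) and (S), and let $x\in\R_+^N\setminus\{0\}$. The least cost of a route to $x$ is attained and equals $V(x)$. Among the cheapest routes with the fewest stages there is one, called a \emph{cascade}, for which all $v^i\ne0$ and:
\begin{itemize}
\item[(i)] $J_1\subsetneq J_2\subsetneq\dots\subsetneq J_n$, so that $n\le N$;
\item[(ii)] $\nu_0\le\nu_1\le\dots\le\nu_n$ and $0\le s_1\le\dots\le s_n$;
\item[(iii)] $a^i_k\ge\alpha_k$ and $p^i_k\le g_k(\nu_0)$ for $k\in J_i$;
\item[(iv)] $p^{i+1}_k\le p^i_k$ for $k\in J_i$ and $i<n$, with equality if $x^i_k>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: choice of a route.} Call $\sum_{i\ge1}|J_i\setminus J_{i-1}|$ the number of \emph{entries} of a route. Fix $M\ge N$ and consider the routes to $x$ with at most $M$ entries. Consecutive stages with equal labels can be merged at no extra cost, so only finitely many label sequences matter. For each of them the cost is a continuous, positively homogeneous function of $(x^1,\dots,x^n)$. By Lemma~\ref{lem:stage}(a) it is positive unless all these points vanish. The minimum is therefore attained.

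Among the minimizers take those with the fewest stages, and among these take one with the largest $\sum_i|J_i|$. Deleting a stage with zero displacement adds no entries, so all $v^i\ne0$. Adding to $J_i$ an element of a neighbouring label adds no entries either. By the last claim of Lemma~\ref{lem:dual}, with $J_{-1}=J_{n+1}=\emptyset$,
\begin{equation}\label{slack}
\text{every }k\in(J_{i-1}\cup J_{i+1})\setminus J_i\text{ is slack in stage }i .
\end{equation}

\emph{Step 2: three variations.} None of them changes the number of entries. First, moving the coordinate $x^i_k$ and using Lemma~\ref{lem:stage}(a) gives
\begin{equation}\label{junc}
p^{i+1}_k\le p^i_k\ \text{ for }k\in J_i\cap J_{i+1},\quad\text{with equality if }x^i_k>0 .
\end{equation}

Now let $i\ge0$ and $k\in J_{i+1}\setminus J_i$. We first let $k$ enter earlier. It is slack in stage $i$ by \eqref{slack}. In the last $\eps$ units of that stage, raise $a_k$ from $d^i_k$ to $\alpha_k$ and add $k$ to the label. (For $i=0$ this creates a new first stage.) By Lemma~\ref{lem:dual} and \eqref{g}, the extra cost is at most $\eps(\alpha_k-d^i_k)g_k(\nu_i)$. The next stage now starts at $x^i+\eps(\alpha_k-d^i_k)e_k$, which saves $\eps(\alpha_k-d^i_k)p^{i+1}_k+o(\eps)$. Hence $p^{i+1}_k\le g_k(\nu_i)$.

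Next we let $k$ enter later. In this paragraph all data refer to stage $i+1$. We have $d_k\le a_k$, because $x^i_k=0$. Suppose that $a_k<\alpha_k$. In the first $\eps$ units of the stage, lower $a_k$ to $d_k$ and remove $k$ from the label, and then go straight to $x^{i+1}$. (If the label becomes empty, this piece rests at the origin and is omitted.) The cost changes by at most $o(\eps)$ plus $\eps$ times
\[
\ell(d_k,\lambda_k\nu)-\ell(a_k,\lambda_k\nu)-\ell(d_k,\alpha_k)+(a_k-d_k)p_k=\ell(d_k,a_k)-\ell(d_k,\alpha_k)<0 .
\]
This is impossible. Hence $a_k\ge\alpha_k$, which means $p_k\ge g_k(\nu)$. We have proved that
\begin{equation}\label{entry}
g_k(\nu_{i+1})\le p^{i+1}_k\le g_k(\nu_i)\qquad\text{for }k\in J_{i+1}\setminus J_i .
\end{equation}

\emph{Step 3: induction over the stages.} Let $0\le i<n$, and suppose that $a^i_k\ge\alpha_k$ for all $k\in J_i$. This holds trivially for $i=0$.

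\emph{(a) The load does not decrease.} By \eqref{entry} it is enough to show that some orbit enters at stage $i+1$. Suppose instead that $J_{i+1}\subseteq J_i$. For $k\in J_i\setminus J_{i+1}$ we have $x^i_k=0$, so
\begin{equation}\label{exit}
\alpha_k+h_k(p^i)=d^i_k\ge a^i_k\ge\alpha_k .
\end{equation}
Hence $p^i\in\Gamma_{J_{i+1}}$. Since $v^{i+1}_k\ge0$ when $x^i_k=0$, relation \eqref{junc} gives $(p^i-p^{i+1})\cdot v^{i+1}\ge0$. By uniqueness of the maximizer, $p^i=p^{i+1}$.

Each $k\in J_i\setminus J_{i+1}$ is slack in stage $i+1$, so $h_k(p^i)=0$. Then \eqref{exit} gives $v^i_k=0$, and so $x^{i-1}_k=0$. The two stages can therefore be merged under the label $J_{i+1}$, with no increase in cost or entries. This contradicts the choice of the route. Thus $\nu_{i+1}\ge\nu_i$.

\emph{(b) The parameter $s$ does not decrease.} Suppose that $s_{i+1}<s_i$. From stage $i$ to stage $i+1$, both $u_k/\nu=\lambda_k\phi_k(s)$ and $\sqrt{\alpha_ku_k}/\nu$ then decrease. We claim that $d_k/\nu$ does not increase, for any $k$.

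If $x^i_k>0$, this follows from \eqref{junc} and $d_k=\alpha_ke^{-p_k}\phi_k(s)$. Let $x^i_k=0$. Then $d^{i+1}_k\le a^{i+1}_k$, so $d^{i+1}_k\le(\alpha_ku^{i+1}_k)^{1/2}$. If $k\in J_i$, then $d^i_k\ge a^i_k$ gives $d^i_k\ge(\alpha_ku^i_k)^{1/2}$, and the claim follows. If $k\notin J_i$, then also $d^{i+1}_k\le u^{i+1}_k$. This holds by \eqref{off} when $k\notin J_{i+1}$, and by $a^{i+1}_k\ge\alpha_k$ when $k$ enters. The claim now follows from \eqref{off} for stage $i$.

Divide the second equation in \eqref{nu} by $\nu$:
\[
1=\frac{\alpha_0\phi_0'(s)}{\nu}+\sum_k\frac{d_k}{\nu}\,(\log\phi_k)'(s).
\]
The function $\phi_0'$ is strictly increasing, and each $(\log\phi_k)'$ is positive and non-decreasing. The right side is therefore strictly smaller in stage $i+1$ than in stage $i$, a contradiction. Hence $s_{i+1}\ge s_i$, and consequently $u^{i+1}\ge u^i$.

\emph{(c) No orbit leaves the label.} Let $k\in J_i$. If $x^i_k>0$, then $k\in J_{i+1}$, and $a^{i+1}_k\ge a^i_k\ge\alpha_k$ by \eqref{junc} and (a). If $x^i_k=0$, then $d^i_k\ge a^i_k\ge\alpha_k$, so $u^{i+1}_k\ge u^i_k\ge\alpha_k$. Thus $k$ is not slack in stage $i+1$, and $k\in J_{i+1}$ by \eqref{slack}. Also $a^{i+1}_k\ge(\alpha_ku^{i+1}_k)^{1/2}\ge\alpha_k$. Together with \eqref{entry}, this completes the induction.

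Properties (i)--(iv) follow; the upper bound in (iii) comes from \eqref{entry}, (ii) and (iv).

\emph{Step 4: the value.} The route just found has at most $N$ entries. The minimum therefore does not depend on $M$, and it is the least cost of all routes. Taking $M$ at least the number of entries of a cheapest route with the fewest stages, we get a cascade with that number of stages.

By inserting stages with zero displacement, we may take the labels of a cascade to be $\sigma[1],\dots,\sigma[N]$ for some $\sigma$. For fixed $\sigma$, the least cost with these labels is
\[
\min_{x^1,\dots,x^{N-1}}\ \max_{p^i\in\Gamma_{\sigma[i]}}\Big\{p^N\cdot x+\sum_{i<N}(p^i-p^{i+1})\cdot x^i\Big\},
\]
where $x^i\ge0$ and $\supp x^i\subseteq\sigma[i]$. Exchange the two operations by Theorem~A. The inner infimum is $p^N\cdot x$ if \eqref{chain} holds, and $-\infty$ otherwise. This gives \eqref{V}.
\end{proof}

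In particular, $V(x)\ge C_{J_1}(x^1)>0$ for $x\ne0$.

\subsection{Convexity}

We shall interleave two cascades in the order of their loads. The difficulty is that an orbit can be slack in one cascade while it holds customers from the other. The next lemma repairs this by postponing arrivals, which is never more expensive when the load is non-decreasing. Put
\[
\widetilde L(\nu,a,d)=L(\nu,a,d)-\sum_k\ell(a_k\wedge\alpha_k,\alpha_k).
\]
We have $\widetilde L=L_J$ whenever $a_k\ge\alpha_k$ on $J$ and $a_k=d_k$ outside $J$. This includes every stage of a cascade. By \eqref{g}, $\widetilde L$ depends on $a_k$ only through the term
\begin{equation}\label{dep}
\ell(a_k\vee\alpha_k,\alpha_k)+a_k\,g_k(\nu).
\end{equation}

\begin{lemma}\label{lem:post}
Let $\nu(t),a(t),d(t)$ be positive step functions on $[0,\tau]$, with $\nu$ non-decreasing. If $x(t)=\int_0^t(a-d)\ge0$ for all $t$, then
\[
V(x(\tau))\le\int_0^\tau\widetilde L(\nu,a,d)\,dt .
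\]
\end{lemma}

\begin{proof}
For each $k$ put
\[
w_k(t)=\int_0^t(\alpha_k-a_k)^+,\qquad m_k(t)=\min\Big\{w_k(\tau),\ \min_{[t,\tau]}(x_k+w_k)\Big\},
\]
and let $\hat x=x+w-m$. The function $m_k$ is continuous, piecewise linear and non-decreasing, and it is locally constant where $\hat x_k>0$. Since $w_k\le m_k\le x_k+w_k$, we have $0\le\hat x\le x$. Also $\hat x=x$ at times $0$ and $\tau$. The new arrival rate $\hat a=\hat x'+d$ satisfies
\[
\hat a_k=(a_k\vee\alpha_k)-m_k'\le a_k\vee\alpha_k,
\]
with equality where $\hat x_k>0$.

Cut $[0,\tau]$ into intervals on which all rates are constant. Label each interval with the set $J$ of coordinates of $\hat x$ that do not vanish identically on it. Then $\hat a_k\ge\alpha_k$ on $J$ and $\hat a_k=d_k$ outside $J$, so $\widetilde L(\nu,\hat a,d)=L_J(\nu,\hat a,d)\ge0$. Dropping the intervals with an empty label leaves a route. By Lemma~\ref{lem:dual} its cost is at most $\int\widetilde L(\nu,\hat a,d)\,dt$.

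Passing from $a_k$ to $\hat a_k$ does not increase the first term of \eqref{dep}. For the second term, integration by parts gives
\[
\int_0^\tau(\hat a_k-a_k)\,g_k(\nu)\,dt=\int_0^\tau(x_k-\hat x_k)\,dg_k(\nu(t))\le0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sub}
Let $p$ be the twist of the last stage of a cascade to $x$. Then
\[
p\in\Gamma_{\supp x},\qquad p\cdot x=V(x),\qquad p\cdot y\le V(y)\ \text{ for all }y\in\R_+^N .
\]
Consequently $V$ is convex and Lipschitz, and $V(x)\le\sum_kx_kg_k(\nu_0)$.
\end{lemma}

\begin{proof}
Let $T,\nu,a,d$ be the data of the last stage. If $x_k=0$, then $h_k(p)\ge0$, either by \eqref{off} or because $d_k\ge a_k\ge\alpha_k$. So $H_{\supp x}(p)=H(p)=0$. By Theorem~\ref{th:cascade}(iv),
\[
V(x)=\sum_ip^i\cdot v^i=p\cdot x+\sum_{i<n}(p^i-p^{i+1})\cdot x^i=p\cdot x .
\]

Now take a cascade to $y\ne0$. Let $y'$ be the point reached by its stages of load less than $\nu$, and let $c'$ be their total cost. Consider a later stage, with data $J',\nu',a',d'$ and $\nu'\ge\nu$, and apply \eqref{gap} with $q=p$. If $k$ is slack in that stage, then $a'_k=d'_k<\alpha_k$. Moreover, $\lambda_k\nu'e^{p_k}\ge\alpha_k$ if $k\in J_n$, and $\alpha_k+h_k(p)\ge\alpha_k$ if $k\notin J_n$. In both cases the $k$-th bracket in \eqref{gap} is at least $\ell(d'_k,\alpha_k)$. Hence $L_{J'}(\nu',a',d')\ge p\cdot(a'-d')$. Summing over the later stages gives
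\[
V(y)\ge c'+p\cdot(y-y').
\]

It remains to prove that $c'\ge p\cdot y'$. Multiply the durations of the stages leading to $y'$ by a small $\eps$. Interleave them with the stages of the cascade to $x$ so that the load is non-decreasing, keeping the order within each cascade. The last stage of the cascade to $x$ remains last. In that stage replace $a$ by $a-\eps y'/T$.

The resulting path is non-negative. Before the last stage it is a sum of two non-negative paths, and it then goes straight from $x^{n-1}+\eps y'$ to $x$. The derivative of \eqref{dep} in $a_k$ is $\log\big((a_k\vee\alpha_k)/(\lambda_k\nu)\big)\ge p_k$. Lemma~\ref{lem:post} therefore yields
\[
V(x)\le V(x)+\eps c'-\eps\,p\cdot y'+o(\eps),
\]
as required.

Thus $V$ is a maximum of linear functions whose gradients lie in the compact set $\Gamma$. The final bound follows from Theorem~\ref{th:cascade}(iii).
\end{proof}

\subsection{A Lyapunov function}

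\begin{lemma}\label{lem:up}
The chain $X$ is positive recurrent, and $\sum_y\pi(y)e^{\gamma V(y)}<\infty$ for every $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
For each unit vector $x\ge0$ choose $p^x$ as in Lemma~\ref{lem:sub}. The norms $|p^x|\ge V(x)$ are bounded away from zero. By strict convexity, $H_J(\gamma p)<0$ for all non-zero $p\in\Gamma_J$. Compactness then gives $\eps,\eta>0$, independent of $x$, such that
\[
H_{\supp x}(\gamma p^x+w)\le-\eps\qquad\text{whenever }|w|\le2\eta .
\]
Put $W(y)=\gamma V(y)+\eta|y|$ and $\kappa_x=\max_{k\in\supp x}(1-x_k^2)^{1/2}<1$. Choose $\delta_x\in(1,2]$ with $\delta_x\kappa_x<1$, and let $q^x=\gamma p^x+\eta\delta_xx$.

Since $q^x\cdot x>W(x)$, the inequality $q^x\cdot y>W(y)$ holds for all $y$ near $x$. By compactness there is a finite set $B$ of unit vectors such that
\[
f(y):=\sum_{x\in B}e^{q^x\cdot y}\ge e^{W(y)}\qquad\text{for all }y\ge0 .
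\]
If $\supp y\supseteq\supp x$, then \eqref{gen} gives $\mathcal Le^{q^x\cdot y}\le-\eps e^{q^x\cdot y}$. Otherwise $x\cdot y\le\kappa_x|y|$, and Lemma~\ref{lem:sub} gives
\[
q^x\cdot y\le W(y)-\eta(1-\delta_x\kappa_x)|y| .
\]
Hence, for some positive constants $c_1,c_2,c_3$,
\[
\mathcal Lf(y)\le-\eps f(y)+c_1e^{W(y)-c_2|y|}\le-\frac\eps2f(y)+c_3 .
\]
Theorem~B in the Appendix completes the proof.
\end{proof}

\section{Partial stability}
\label{sec:part}

\subsection{The twisted system}

After an exponential change of measure, the slack orbits of a stage form a stable retrial system, and the saturated orbits move at the prescribed velocity. This gives the lower bound.

\begin{lemma}\label{lem:low}
For every $x\in\R_+^N$, \ $U(x):=\limsup_{r\to\infty}-r^{-1}\log\pi(\lfloor rx\rfloor)\le V(x)$.
\end{lemma}

\begin{proof}
Since $U(0)=0$, it suffices to prove $U(y+v)\le U(y)+p\cdot v$ for a stage from $y$ to $y+v$ with twist $p$. Let $K$ and $I$ be its sets of saturated and slack orbits. Let $Y$ be the chain on $\Z^K\times\Z_+^I$ that moves like $X$, except that the orbits in $K$ retry whatever their size.

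We have $H(p)=0$ and $h_k(p)=0$ on $I$, so $e^{p\cdot Y}$ is harmonic. Multiply the rate of each jump $\Delta$ by $e^{p\cdot\Delta}$. The new law $\hat\P$ has density $e^{p\cdot(Y(t)-Y(0))}$ on $[0,t]$. Under $\hat\P$, the chain $Y$ has the same form, with parameters
\[
\hat\lambda_k=\lambda_ke^{p_k},\qquad \hat\alpha_k=\alpha_k+h_k(p),\qquad \hat F_k(dt)=\frac{e^{st}F_k(dt)}{\phi_k(s)} ,
\]
the last two for $k=0,\dots,N$. The mean service times are $1/\hat\mu_k=\phi_k'(s)/\phi_k(s)$.

If $I\ne\emptyset$, the coordinates in $I$ form a system as in Section~\ref{sec:desc}, with the classes of $K$ merged into class $0$. It satisfies (L), with $s^*-s$ in place of $s^*$. Equation \eqref{nu} reads
\begin{equation}\label{flow}
\nu=\sum_{k\in\{0\}\cup K}\frac{\hat\alpha_k}{\hat\mu_k}+\nu\sum_{k\in I}\frac{\hat\lambda_k}{\hat\mu_k}.
\end{equation}
So its $\rho$ is less than one, and its $\nu_0$ equals $\nu$. Also $\hat\lambda_k\nu=a_k<\alpha_k=\hat\alpha_k$ on $I$. Thus (S) holds, and this subsystem is positive recurrent by Lemma~\ref{lem:up}.

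By the ergodic theorem, class-$k$ services start at an almost sure limiting rate $\bar d_k$, which equals $\hat\alpha_k$ for $k\in\{0\}\cup K$. By the strong law of large numbers, $Y_k(t)/t\to\hat\lambda_k\bar\nu-\bar d_k$, where $\bar\nu=\sum_{k=0}^N\bar d_k/\hat\mu_k$. Recurrence forces this limit to be zero on $I$. So $\bar\nu$ solves \eqref{flow}, and $\bar\nu=\nu$. Therefore $Y(t)/t\to a-d$ almost surely under $\hat\P$.

Fix $\eps>0$ and start from $y_r=\lfloor r(y+\eps\sum_{k\in K}e_k)\rfloor$, which vanishes on $I$. The law of $Y-Y(0)$ does not depend on $r$. With $\hat\P$-probability tending to one,
\[
|Y(t)-y_r-t(a-d)|\le\eps r/2\qquad\text{for all }t\le rT .
\]
For large $r$ the coordinates in $K$ stay positive on this event, so $Y$ moves exactly like $X$. Returning to the original law, for large $r$,
\[
\P_{y_r}\big(|X(rT)-y_r-rv|\le\eps r/2\big)\ge\tfrac12e^{-r\,p\cdot v-\eps r|p|}.
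\]
By stationarity, the $\pi$-mass of this ball is at least $\pi(y_r)$ times the right side. The ball contains $O(r^N)$ states. Now apply \eqref{lip} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Positivity and convexity of $V$ were proved in Section~\ref{sec:main}. Lemmas~\ref{lem:up} and~\ref{lem:low} give $r^{-1}\log\pi(\lfloor rx\rfloor)\to-V(x)$. By \eqref{lip} the convergence is uniform on compact sets, so $\log\pi(x)=-V(x)+o(|x|)$. The same holds for $\pi^d$ by \eqref{pid}.

The lower bound for $\pi^c$ follows from \eqref{pic}. For the upper bound, take $p$ from Lemma~\ref{lem:sub} and put $q=\gamma p\in\Gamma$, with $\gamma\in(0,1)$. By Lemmas~\ref{lem:sub} and~\ref{lem:up}, $\sum_y\pi(y)e^{q\cdot y}$ is bounded uniformly in $x$. The factors $e^{-q\cdot e_k}\int_0^\infty(1-F_k(t))e^{s(q)t}dt$ are bounded on $\Gamma$. Hence \eqref{pic} shows that $\sum_y\pi^c(y)e^{q\cdot y}$ is bounded uniformly in $x$, and so $\pi^c(x)=O(e^{-\gamma V(x)})$.

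By \eqref{V} and separation of convex sets,
\[
D=\{p:\ p\cdot x\le V(x)\text{ for all }x\ge0\}.
\]
The claim about the series follows. Finally, $V(x)/|x|$ is bounded away from zero, so $\zeta_k=\min\{V(x):x\ge0,\ x_k=1\}$. Exchanging minimum and maximum for each $\sigma$ gives \eqref{zeta}.
\end{proof}

\subsection{Overflow of a single orbit}

\begin{lemma}\label{lem:marg}
Let $x$ minimize $V$ over $\{x\ge0:x_k=1\}$, and let $p$ be the last twist of a cascade to $x$. Then $p\ge0$, $p\in\Gamma_{\{k\}}$ and $p_k=\zeta_k$. Moreover, $p_j=0$ whenever $j\ne k$ and $x_j>0$.
\end{lemma}

\begin{proof}
Let $j\ne k$. If $j$ is slack in the last stage, then $p_j=\log\phi_j(s_n)\ge0$. Otherwise we may add $j$ to the last label and move the coordinate $x_j$. This gives $p_j\ge0$, with equality if $x_j>0$. Hence $p_k=p\cdot x=\zeta_k$. We have $h_j(p)\ge0$ if $x_j=0$, as in Lemma~\ref{lem:sub}, and also if $p_j=0$, since $s_n\ge0$. So $H_{\{k\}}(p)=H(p)=0$.
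\end{proof}

\begin{theorem}\label{th:one}
Under (L) and (S),
\begin{equation}\label{one}
\zeta_k\le\max\{q_k:\ q\in\Gamma_{\{k\}},\ q\ge0\}.
\end{equation}
Suppose in addition that $\phi_0=\dots=\phi_N=\phi$ and that $1/\phi$ is concave on $[0,s^*)$. Then equality holds in \eqref{one}, and $\zeta_k$ is the cost of a one-stage route to $\{x_k=1\}$. In that stage an orbit $j\ne k$
\begin{itemize}
\item grows, with $p_j=0$, if $\alpha_j/\lambda_j<\nu/\phi(s)$;
\item is saturated with zero drift, with $e^{2p_j}=\alpha_j\phi(s)/(\lambda_j\nu)$, if $\nu/\phi(s)\le\alpha_j/\lambda_j\le\nu\phi(s)$;
\item is slack, with $e^{p_j}=\phi(s)$, if $\alpha_j/\lambda_j>\nu\phi(s)$.
\end{itemize}
\end{theorem}

The concavity condition holds for exponential service times and for gamma service times with shape at most one. It also holds for hyperexponential ones, where $1/\phi$ is a weighted harmonic mean of affine functions.

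\begin{proof}
Inequality \eqref{one} follows from Lemma~\ref{lem:marg}. Under the additional assumption, \eqref{nu} and $H(p)=0$ give, in every stage,
\begin{equation}\label{ratio}
\frac{\nu}{\phi(s)}=\frac{\phi'(s)}{\phi(s)^2}\Big(\alpha_0+\sum_{j\in J}\alpha_j+\sum_{j\notin J}\min(\alpha_j,u_j)\Big).
\end{equation}
Since $\phi'/\phi^2=-(1/\phi)'$, both factors are non-decreasing along a cascade.

It follows by induction that every $v^i\ge0$. If $x^i_j=0$, then clearly $v^{i+1}_j\ge0$. If $x^i_j>0$, then $p_j$ does not change at $x^i$, so the ratio $a_j/d_j=\lambda_je^{2p_j}\nu/(\alpha_j\phi(s))$ does not decrease.

Take $x,p$ as in Lemma~\ref{lem:marg}, and let $v$ be the last displacement. Since $0\le v\le x$, we have $0<C_{J_n}(v)=p\cdot v=\zeta_kv_k$. Thus the one-stage route to $v/v_k$ costs $\zeta_k$. For $q\ge0$ in $\Gamma_{\{k\}}\subseteq\Gamma_{J_n}$ we get $q_kv_k\le q\cdot v\le\zeta_kv_k$, which proves equality in \eqref{one}.

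Finally let $j\ne k$. If $v_j>0$, then $p_j=0$ and $a_j>d_j$. If $j$ is saturated and $v_j=0$, then $a_j=d_j\ge\alpha_j$ and $p_j\ge0$. If $j$ is slack, then $u_j<\alpha_j$. These give the three disjoint cases in the statement.
\end{proof}

\section{Comparison with known results}
\label{sec:compare}

For $N=2$, put $\tau_k=\max\{p_k:p\in\Gamma_{\{k\}}\}$. Then \eqref{V} becomes
\[
V(x)=\min_{k=1,2}\ \max\{p\cdot x:\ p\in\Gamma,\ p_k\le\tau_k\}.
\]
This describes a path that follows an axis and then crosses the interior. Such paths are familiar from the two-dimensional theory \cite{ADH,BM,FM,KM}, from which we also borrow the word cascade. We claim nothing new for $N\le2$. For two orbits with exponential service, the results of \cite{SLZ} are finer than ours, since they include the polynomial prefactors.

In higher dimensions, sample-path large deviation principles are known for broad classes of networks \cite{DE}, and the local costs on the faces have been identified for Jackson networks \cite{AD,IR}. Our functions $H_J$ and $L_J$ follow that pattern, and the change of measure in Lemma~\ref{lem:low} is the standard one. These results leave open the minimization over paths. It has been carried out under special structure, for example for intree networks \cite{Chang}, and by time reversal for certain reflected Brownian motions \cite{DR}. In three dimensions, \cite{LH} distinguishes gradual paths, which pass through faces of increasing dimension, from spirals, and shows that either kind can be optimal.

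Theorem~\ref{th:cascade} and Lemma~\ref{lem:sub} solve this minimization for the retrial system in every dimension, although each orbit feeds back on all the others. The reason is \eqref{entry}. The times at which the different orbits saturate are all governed by one scalar, the load of the server, and this forces the load to be monotone.

Lemma~\ref{lem:up} includes, under (L), the sufficiency for every $N$ of the criterion in \cite{AMNS,AMN}. We regard this as a by-product. Criteria of the same form are known for random-access networks with full interference \cite{VBLP} and for branching queueing networks \cite{BK}. Partial stability was studied in \cite{AMS,AFSW,AMN} as a feature of overloaded systems. Lemma~\ref{lem:low} shows that it also governs the rare events of stable ones.

\section{Examples}
\label{sec:ex}

Both examples use the original model \eqref{orig}.

\subsection{Exponential service times}

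Let all service times be exponential with rate $\mu$, as in \cite{ANY,SLZ}, and let $N$ be arbitrary. Put $\lambda=\sum_j\lambda_j$ and $\Lambda=\lambda+\sum_{j\ge1}\alpha_j$. Theorem~\ref{th:one} applies, and with $z_j=e^{p_j}$ the equation $H(p)=0$ becomes
\[
\sum_j\big[\Lambda\lambda_j(z_j-1)+\mu\alpha_j(z_j^{-1}-1)\big]=0 .
\]
The two extreme regimes lead to quadratic equations. If no orbit is slack, then $\nu/\phi(s)=\Lambda/\mu$ by \eqref{ratio}, and $e^{\zeta_k}$ is the larger root of
\[
\Lambda\lambda_k(z-1)+\mu\alpha_k(z^{-1}-1)=\sum_{j\ne k}\Big[\big(\sqrt{\mu\alpha_j}-\sqrt{\Lambda\lambda_j}\big)^+\Big]^2 .
\]
If all orbits other than $k$ are slack, then $e^{\zeta_k}=\alpha_kw/(\lambda+\alpha_k-\lambda w)$, where $w=\phi(s)$ is the unique root in $(1,1+\alpha_k/\lambda)$ of
\[
\frac\mu w=\lambda-\lambda_k+\frac{\lambda_k(\lambda+\alpha_k)}{\lambda+\alpha_k-\lambda w}.
\]

\subsection{Class-dependent service times}

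Here the other orbits fill up one after another and then empty while the target orbit overflows.

\begin{theorem}\label{th:sharp}
Let $N\ge2$ and $\lambda_N=\alpha_N=1$, and let $S^{(N)}$ be exponential with rate $4$. For $j<N$ let $\lambda_j=\alpha_j=\eps$ and $S^{(j)}=\log(6+j)$. For all small $\eps>0$, every cheapest route to the set $\{x_N=1\}$ has at least $N$ stages and ends at $e_N$.
\end{theorem}

\begin{proof}
As $\eps\to0$ we have $\nu_0\to1/3$, so (S) holds; (L) holds with $s^*=4$. By Theorem~\ref{th:cascade} it is enough to consider a cascade to an arbitrary minimizer $x$. All estimates below are uniform over its stages.

Since $H(p)=0$, the numbers $\phi_N(s)$ and $d_N$ are bounded, so $s$ stays in a compact subset of $[0,4)$. For $j<N$, Theorem~\ref{th:cascade}(iii) and \eqref{off} show that $e^{p_j}$ is bounded and that $d_j\le u_j=O(\eps\nu)$. Then \eqref{nu} shows that $\nu$ is bounded, and hence $h_j(p)=O(\eps)$. Therefore $e^{p_N}=1+s+O(\eps)$, and $H(p)=0$ and \eqref{nu} become
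\[
\frac{2s(s-1)}{(4-s)(1+s)}=O(\eps),\qquad \nu=\frac4{(4-s)^2}+\frac{d_N}{4-s}+O(\eps).
\]

Call a stage \emph{early} if $N\notin J$, and \emph{late} otherwise. In an early stage $h_N(p)\ge0$, so $h_0(p)\le O(\eps)$ and $s\to0$. Since $d_N=a_N$, we get $\nu\to1/3$. In a late stage $s$ cannot be near $0$, for then $a_N$ would be near $1/2$, contrary to $a_N\ge\alpha_N$. Hence $s\to1$, $\nu\to2/3$ and $a_N-d_N\to2/3$. The total duration of the late stages thus tends to $3/2$.

Fix $j<N$. In a late stage $u_j>\alpha_j$, so $j$ is saturated and
\begin{equation}\label{vel}
a_j-d_j=\eps\big(\nu e^{p_j}-(6+j)^se^{-p_j}\big).
\end{equation}
In the last stage, Lemma~\ref{lem:sub} gives $p_j\le V(e_j)\le g_j(\nu_0)=\log3+o(1)$, so \eqref{vel} is negative. Orbit $j$ is therefore positive at the start of that stage, and $p_j$ has the same value in the preceding one. Going backwards, we find that orbit $j$ decreases through all late stages with the same $p_j$, and that it entered in an early stage.

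In every early stage whose label contains $j$, we have $g_j(\nu)\le p_j\le g_j(\nu_0)$, so $e^{p_j}\to3$. By \eqref{vel}, which holds whenever $j$ is saturated, the velocity of orbit $j$ is $\eps(2/3+o(1))$ in these stages and $-\eps(j/3+o(1))$ in the late ones. Since $p_j>0$ in the last stage, Lemma~\ref{lem:marg} gives $x_j=0$.

Orbit $j$ thus enters $3j/4+o(1)$ time units before orbit $N$. For small $\eps$ the $N$ entry times are distinct, so the cascade has $N$ stages.
\end{proof}

\section*{Appendix}

We use the following standard results.

\medskip\noindent
\textbf{Theorem A} (\cite[Sections 23, 25 and 37]{Rock}).
\emph{(a) The support function of a compact convex set is differentiable wherever the maximizer is unique, and its gradient is that maximizer.}

\emph{(b) Let a convex function $h$ be finite near $p$, with $\inf h<h(p)=0$. Then the normal cone to $\{h\le0\}$ at $p$ consists of the non-negative multiples of the subgradients of $h$ at $p$.}

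\emph{(c) Let $b(x,p)$ be affine in each variable, and let $Q$ and $P$ be non-empty closed convex subsets of Euclidean spaces, with $P$ compact. Then $\inf_{x\in Q}\max_{p\in P}b=\max_{p\in P}\inf_{x\in Q}b$.}

\medskip\noindent
\textbf{Theorem B} (\cite{MT}).
\emph{Consider an irreducible Markov chain on $\Z_+^N$ with bounded jump rates and generator $\mathcal L$. Suppose that $f\ge1$, that $f(x)\to\infty$ as $|x|\to\infty$, and that $\mathcal Lf\le-\eps f+c$ for some $\eps,c>0$. Then the chain is positive recurrent, and $f$ is integrable with respect to its stationary distribution.}

\end{document}
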